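# Convergence of Occupation Kernel Surrogate Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which reproducing kernels make the occupation kernel method a reliable way to build polynomial surrogates of a scalar ODE. We show that the Gaussian kernel is the borderline case. Among kernels with log-concave spectral density, the surrogate error is within a constant factor of the best possible error exactly when the density decays at least as fast as a Gaussian. The factor depends on the trajectory only through the length of its range. In particular, we show that (i) the Gaussian surrogate is asymptotically a least squares fit weighted by the kernel itself, (ii) no such factor exists for Matérn or inverse multiquadric kernels, and (iii) over the Hardy space the surrogates of smooth dynamics can diverge exponentially.

## 1. Introduction

A common way to learn a dynamical system from data is to fit its vector field with a library of functions, as in SINDy [3]. Two integral formulations avoid differentiating the data. Weak-SINDy [8] tests the equation against functions of time. The occupation kernel method [13] tests it against functions of the state, drawn from a reproducing kernel Hilbert space (RKHS).

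Much of the theory of these methods concerns a fixed library [2, 9]. Russo and Laiu [14] instead let a polynomial library grow and estimated the $L^2$ error of the weak-SINDy surrogate along the trajectory, assuming bounded composition operators. They placed the occupation kernel method in the same framework but did not analyze its error. Rosenfeld et al. [13] had shown that this method is an orthogonal projection in a norm determined by the kernel. That norm is far weaker than $L^2$, so a small residual says little about the surrogate.

This leaves the question of which kernels give good surrogates. To our knowledge it has not been studied. The general theory of projection methods for ill-posed equations reduces it to a uniform bound on the projections [10], and shows that such bounds can fail [17]. The closest concrete results concern radial basis function interpolation, where Platte [11] studied a Runge phenomenon by potential theory and Yarotsky [19] obtained error formulas for Gaussians at arbitrary nodes. There the kernel supplies the approximating functions, whereas here it supplies the norm.

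This paper answers the question for scalar ODEs in terms of the recurrence coefficients of the kernel's spectral measure. Section 2 formulates the method. Section 3 proves a near-best error bound for Gaussian and smoother kernels, with no assumption on a composition operator, and identifies the surrogate asymptotically. It also covers the exponential dot product kernel, the other kernel used in [13]. Section 4 proves a converse and a divergence theorem for the Hardy space. Section 5 applies the results to standard kernels.

## 2. A formulation of the occupation kernel technique

### 2.1. Review of the technique

Let $x:[0,T]\to\mathbb R$ be a nonconstant solution of $\dot x=f(x)$, with $f$ continuous. We also allow *piecewise trajectories*, which are finitely many such solutions placed end to end in time and treated as one data set. Let $X$ be the convex hull of the range of $x$. The occupation measure $\mu$ is defined by $\int g\,d\mu=\int_0^Tg(x(t))\,dt$, so that
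$$\|g\|_\mu:=\|g\|_{L^2(\mu)}=\|g\circ x\|_{L^2([0,T])}.$$

Let $\{\psi_k\}$ be an orthonormal basis of an RKHS of $C^1$ functions with kernel $\mathsf K$. The number $\int\psi_k'f\,d\mu$ is available from the data, since it is the increment of $\psi_k(x(t))$, summed over the pieces. The method chooses a polynomial $p\in\mathbb P_J$, of degree at most $J$, to minimize $\|f-p\|_*$, where
$$\|g\|_*^2=\sum_k\Big(\int\psi_k'g\,d\mu\Big)^2=\iint\kappa(y,y')g(y)g(y')\,d\mu(y)\,d\mu(y'),\qquad \kappa=\partial_y\partial_{y'}\mathsf K .$$
This is the Gram matrix formulation of [13, Section 6].

### 2.2. The projection property

The minimizer is $Q_Jf$, where $Q_J$ is the $*$-orthogonal projection of $L^2(\mu)$ onto $\mathbb P_J$. We compare its error with $E_J(f)=\min_{p\in\mathbb P_J}\|f-p\|_\mu$.

**Definition 2.1.** A kernel is *quasi-optimal* on a compact interval $I$ of positive length if there are $M$ and $J_0$ such that
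$$\|f-Q_Jf\|_\mu\le M\,E_J(f)\tag{2.1}$$
for all $J\ge J_0$, all continuous $f$, and all piecewise trajectories of $f$ in $I$.

By the Weierstrass theorem, (2.1) implies convergence for every continuous $f$.

### 2.3. The kernels considered in this paper

The data are exact and no regularization is used. Except in Proposition 3.5 and Section 4.3, we assume
$$\mathsf K(y,y')=\int e^{\mathrm i\xi(y-y')}S(\xi)\,d\xi,$$
where the spectral density $S\ge0$ is even and integrable, and $d\rho=\xi^2S(\xi)\,d\xi$ is normalized to be a probability measure. Then
$$\|g\|_*^2=\int|\hat g|^2\,d\rho,\qquad \hat g(\xi)=\int e^{\mathrm i\xi y}g(y)\,d\mu(y).$$
Since $\hat g$ is entire, this is a norm, so no rank assumption is needed.

When $\rho$ has all moments, we write $h_j$ for its orthonormal polynomials. The *recurrence coefficients* $a_j>0$ are defined by
$$\xi h_j=a_{j+1}h_{j+1}+a_jh_{j-1}.$$

## 3. Analysis of occupation kernel approximation to scalar ODEs

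Throughout this section $n=J+1$, and we assume
$$|X|\le R,\qquad a_j\le A\,\frac{n+j}{\sqrt n}\quad\text{for all }j\ge1.\tag{3.1}$$
If $a_j\le A\sqrt j$, the second condition holds for every $n$. Constants, and the meaning of "large $n$", depend only on $A$ and $R$ unless indicated. In particular, the kernel and $\mu$ may vary with $n$.

### 3.1. Convergence of the occupation kernel approximation

The recurrence gives $\int\xi^{2q}d\rho\le(2A(n+q)/\sqrt n)^{2q}$. Hence $\rho$ has an exponential moment and the $h_j$ are complete. We use the real functions
$$v_j(y)=\mathrm i^{-j}\int h_j(\xi)e^{\mathrm i\xi y}\,d\rho(\xi),$$
known from chromatic expansions [5]. By the moment bound, they equal their Taylor series for $|y|<\sqrt n/(2eA)$. Parseval's identity gives
$$\kappa(y,y')=\sum_jv_j(y)v_j(y'),\qquad \|g\|_*^2=\sum_jb_j(g)^2,\qquad b_j(g):=\int v_jg\,d\mu .$$
Write $v_j(y)=c_jy^j\phi_j(y)$ with $c_j=a_1\cdots a_j/j!$. Then $\phi_n$ is even, and
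$$\phi_n(y)=1-L_ny^2+\cdots,\qquad L_n=\frac{a_1^2+\dots+a_{n+1}^2}{(n+1)(n+2)}.$$
This expansion and the next lemma are proved in Appendix A.

**Lemma 3.1.** *There are $\epsilon,B,C>0$ such that the following hold for large $n$.*

*(a) On $|z|\le3\epsilon\sqrt n$ we have $2^{-n}\le|\phi_n|\le2^{n+1}$, and $|v_j|\le C2^{n-j}|v_n|$ for $j\ge n$.*

*(b) For $1\le k\le n$ we can write $z^{-k}v_n=U_k+\Psi_kv_n$. Here $\Psi_k$ is analytic and bounded by $(B/\sqrt n)^k$ on $|z|\le\epsilon\sqrt n$, and $|\int U_kg\,d\mu|\le(B/\sqrt n)^k\|g\|_*$ for all $g$.*

By (a) and the Borel–Carathéodory inequality, the even functions $\chi_n(w)=n^{-1}\log\phi_n(\sqrt n\,w)$ are analytic and uniformly bounded on $|w|\le2\epsilon$. Thus $L_n\le C$ and
$$\phi_n(y)=\exp\big(-L_ny^2+O(1/n)\big),\qquad |y|\le R.\tag{3.2}$$

Next we choose an origin. Send $y_*\in X$ to the mean of the zeros of the $n$-th orthogonal polynomial of $\phi_n(y-y_*)\,d\mu(y)$. This is a continuous map of $X$ into itself, so it has a fixed point $y_*$. If $\mu$ is symmetric, we take its center. Translating, we may assume $y_*=0$, so that $X\subset[-R,R]$.

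**Notation.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\phi_n\,d\mu)$. In this space, let $\ell_j$ be the monic orthogonal polynomials and $\Pi$ the orthogonal projection onto $\mathbb P_{n-1}$. The zeros of $\ell_n$ sum to zero. Define
$$m_l(g)=n^{-l/2}\langle y^{n+l},g\rangle\quad(l\ge-n),\qquad N_\delta(g)=\sum_{k=1}^n\delta^k|m_{-k}(g)|,$$
$$D(g)=\|\ell_n\|\,\|g-\Pi g\|,\qquad \eta(g)=\|g\|_*/c_n .$$

The next lemma is the reason our bounds are uniform in the trajectory.

**Lemma 3.2.** *For $\delta>0$ and $n\ge n_0(\delta)$,*
$$|m_l(g)|\le C_\delta\,\delta^l\big(N_\delta(g)+D(g)\big)\quad(l\ge0),\tag{3.3}$$
$$\|\ell_n\|\,\|\Pi g\|\le C_\delta\,n^{-1/2}N_\delta(g).\tag{3.4}$$

*Proof.* Put $r=\delta\sqrt n$. Cauchy's estimates give
$$|\langle p,g\rangle|\le r^{-n}N_\delta(g)\max_{|z|=r}|p|,\qquad p\in\mathbb P_{n-1}.\tag{3.5}$$
The sum of the zeros of $\ell_j$ is the trace of a $j\times j$ Jacobi matrix, whose diagonal entries lie in $X$. It vanishes for $j=n$, so its modulus is at most $R(n-j)$ for $j\le n$. Expanding the logarithm of each factor of $\ell_j(z)/z^j$, we get, for $|z|\ge r/2$ and large $n$,
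$$\big|\log(\ell_j(z)/z^j)\big|\le(n-j)\log\tfrac54+4R^2/\delta^2.\tag{3.6}$$

For $q\ge n\ge j$, the error of interpolating $y^q$ at the zeros of $\ell_j$ is
$$\frac{\ell_j(y)}{2\pi\mathrm i}\oint_{|z|=r/2}\frac{z^q\,dz}{\ell_j(z)(z-y)}.$$
Therefore
$$\frac{|\langle y^q,\ell_j\rangle|}{\|\ell_j\|}\le\operatorname{dist}(y^q,\mathbb P_{j-1})\le C_\delta\|\ell_j\|(r/2)^{q-j}(5/4)^{n-j}.\tag{3.7}$$
Expanding $\Pi y^q$ in the $\ell_j$ and using (3.6) gives
$$\max_{|z|=r}|\Pi y^q|\le C_\delta r^q\sum_{j<n}(25/32)^{n-j}.$$
Now write $\langle y^q,g\rangle=\langle\Pi y^q,g\rangle+\langle y^q-\Pi y^q,g-\Pi g\rangle$. Bounding the first term by (3.5) and the second by (3.7) with $j=n$ proves (3.3).

The minimal norm property of $\ell_n$ gives $\|\ell_n\|\le R^{n-j}\|\ell_j\|$. By (3.5) and (3.6),
$$\|\ell_n\|\,\|\Pi g\|\le\sum_{j<n}R^{n-j}|\langle\ell_j,g\rangle|\le C_\delta N_\delta(g)\sum_{j<n}\Big(\frac{5R}{4r}\Big)^{n-j},$$
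which proves (3.4). ∎

Fix $\delta_0=\frac12\min(\epsilon,1/B)$ and write $N=N_{\delta_0}$. The following proposition connects the moments to the norm that the method minimizes.

**Proposition 3.3.** *For large $n$ and all $g\in L^2(\mu)$:*

*(i) $N(g)\le C(D(g)+\eta(g))$;*

*(ii) if $b_j(g)=0$ for all $j<n$, then $\eta(g)\le C\,D(g)$.*

*Proof.* For $F=\sum_{l\ge-n}F_lw^l$ analytic on $0<|w|\le\epsilon$, define
$$\mathcal M_g(F)=\langle y^nF(y/\sqrt n),g\rangle=\sum_lF_l\,m_l(g).$$
If $F$ is also analytic at $0$, then (3.3) gives $|\mathcal M_g(F)|\le C(N+D)\max_{|w|=\epsilon}|F|$. We apply this to $\Psi_k(\sqrt n\,w)$ and to $(v_j/v_n)(\sqrt n\,w)$. Lemma 3.1 yields
$$|m_{-k}|\le CB^k(\eta+N+D),\qquad |b_j|\le C2^{n-j}c_n(N+D)\quad(j\ge n).\tag{3.8}$$
In case (ii) it follows that $\eta\le C(N+D)$, so there it suffices to prove $N\le CD$.

Suppose either claim fails. Then there is a sequence of kernels, measures and functions $g$, with $n\to\infty$, along which $N=1$, $D\to0$ and $\eta$ is bounded. In case (i), moreover, $\eta\to0$. We pass to subsequences freely.

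*Step 1: a nonzero limit functional.* Set $m_l=0$ for $l<-n$. For each $\delta\le\delta_0$, (3.8) and (3.3) with $\delta/2$ eventually give
$$|m_l|\,\delta^{-l}\le C_\delta2^{-|l|}\qquad(l\in\mathbb Z).$$
We may assume that $m_l\to m_l^\infty$ for every $l$. Then $\mathcal M(F)=\sum F_lm_l^\infty$ is defined for all $F$ analytic in a punctured neighborhood of $0$, and is continuous under uniform convergence on small circles. If $F^{(n)}\to F$ on such a circle, then $\mathcal M_g(F^{(n)})\to\mathcal M(F)$. Dominated convergence gives $\sum_{k\ge1}\delta_0^k|m_{-k}^\infty|=1$, so $\mathcal M\ne0$.

*Step 2: relations from the polynomials.* Let $z_i$ be the zeros of $\ell_n$. We may assume $\frac1{2n}\sum z_i^2\to s\ge0$. Since $\sum z_i=0$,
$$\ell_n(\sqrt n\,w)/(\sqrt n\,w)^n\to e^{-s/w^2}$$
locally uniformly for $w\neq0$. By (3.4), $\|\ell_n\|\,\|g\|\to0$. Hence $\langle y^l\ell_n,g\rangle\to0$ and $\mathcal M(w^le^{-s/w^2})=0$ for $l\ge0$.

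We may also assume $\chi_n\to\chi$. Put $\zeta(w)=1/w+\chi'(w)$. Since $\chi$ is even, $\zeta^2-w^{-2}$ is analytic at $0$. Therefore
$$\mathcal M(e^{-s\zeta^2}\Psi)=0\quad\text{for every }\Psi\text{ analytic at }0.\tag{3.9}$$

*Step 3: differentiation becomes multiplication by $\zeta$.* Suppose $u=u_n$ is analytic and $(u/v_n)(\sqrt n\,w)\to\Psi(w)$ uniformly near $0$. The functions $F_k(w)=n^{-k/2}(u^{(k)}/v_n)(\sqrt n\,w)$ satisfy
$$F_{k+1}=(1/w+\chi_n')F_k+F_k'/n.$$
By induction $F_k\to\zeta^k\Psi$, so for each fixed $k$,
$$n^{-k/2}c_n^{-1}\int u^{(k)}g\,d\mu\to\mathcal M(\zeta^k\Psi).\tag{3.10}$$

*Step 4: $\eta\to0$ in case (ii) as well.* Take
$$u(y)=c_n^{-1}\int\kappa(y,y')g(y')\,d\mu(y')=c_n^{-1}\sum_{j\ge n}b_jv_j(y).$$
By Lemma 3.1(a), $|u/v_n|\le C\eta$, so Montel's theorem provides a limit $\Psi$. By (3.10),
$$(-1)^k\mathcal M(\zeta^{2k}\Psi)=\lim n^{-k}c_n^{-2}\int\xi^{2k}|\hat g|^2\,d\rho\ge0.$$
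Expanding the exponential in (3.9) thus gives a series of nonnegative terms with sum zero. Its first term is $\lim\eta^2$.

*Step 5: the contradiction.* For $k\le n$, the recurrence and (3.1) give
$$\Big|\int v_n^{(k)}g\,d\mu\Big|\le\|\xi^kh_n\|_{L^2(\rho)}\|g\|_*\le(6A\sqrt n)^k\|g\|_*.\tag{3.11}$$
Since $\eta\to0$, (3.10) with $u=v_n$ shows that $\mathcal M(\zeta^k)=0$ for all $k\ge0$. So $\mathcal M$ annihilates every entire function of $\zeta$.

Given any $F$, take the Laurent expansion of $e^{s\zeta^2}F$ in the local coordinate $1/\zeta$. This gives
$$F=e^{-s\zeta^2}G(\zeta)+e^{-s\zeta^2}\Psi,$$
with $G$ entire and $\Psi$ analytic at $0$. Both terms are annihilated by $\mathcal M$, contradicting Step 1. ∎

We can now prove the main result.

**Theorem 3.4.** *Assume (3.1) with $n=J+1$ large. There is a point $y_*\in X$ such that the weighted least squares fit*
$$W_Jg=\operatorname*{argmin}_{p\in\mathbb P_J}\int(g-p)^2e^{-L_n(y-y_*)^2}\,d\mu(y)$$
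*satisfies, for all $g\in L^2(\mu)$,*
$$\|Q_Jg-W_Jg\|_\mu\le CJ^{-1/2}E_J(g).$$
*Moreover,*
$$\|g-Q_Jg\|_\mu\le\Big(\cosh\frac{L_n|X|^2}{2}+CJ^{-1/2}\Big)E_J(g).$$
*In particular, a kernel with $a_j=O(\sqrt j)$ is quasi-optimal on every compact interval. If $a_j=o(\sqrt j)$, the factor tends to $1$.*

*Proof.* By Proposition 3.3(ii), the map $p\mapsto(b_j(p))_{j<n}$ is injective on $\mathbb P_{n-1}$, hence onto $\mathbb R^n$. Choose $p$ with $b_j(g-p)=0$ for $j<n$. Adding an element of $\mathbb P_{n-1}$ does not change $D$, so by minimality
$$\eta(g-Q_Jg)\le\eta(g-p)\le C\,D(g).$$
Part (i) gives $N(g-Q_Jg)\le C\,D(g)$, and (3.4) then gives
$$\|\Pi g-Q_Jg\|\le Cn^{-1/2}\|g-\Pi g\|.\tag{3.12}$$

Let $\omega=e^{-L_ny^2}$. There is a constant $c$ with $|1-c\omega|\le\tanh(L_n|X|^2/2)$ on $X$. For $r=g-W_Jg$ and $q\in\mathbb P_J$, we have $\int qr\,d\mu=\int qr(1-c\omega)\,d\mu$. So this hyperbolic tangent bounds the cosine of the angle between $r$ and $\mathbb P_J$, and
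$$\|r\|_\mu\le\cosh(L_n|X|^2/2)\,E_J(g).$$

Finally, $q=\Pi g-W_Jg$ satisfies $\|q\|^2=\int qr(\phi_n-\omega)\,d\mu$. By (3.2), the norms $\|\cdot\|$ and $\|\cdot\|_\mu$ are uniformly equivalent and $\|q\|\le Cn^{-1}E_J(g)$. Together with (3.12), this proves both bounds. ∎

The exponential dot product kernel is not translation invariant, but a shorter version of the argument applies.

**Proposition 3.5.** *The kernel $e^{\lambda yy'}$, $\lambda>0$, is quasi-optimal on every compact interval.*

*Proof.* By scaling, let $\lambda=1$. Choose $y_*$ as before, using the weight $e^{y_*(y-y_*)}$ in place of $\phi_n(y-y_*)$, and translate it to the origin. Lemma 3.2 is unchanged. Expanding $\kappa=(1+yy')e^{yy'}$ about $y_*$ gives, with $M_j=\langle y^j,g\rangle$,
$$\|g\|_*^2=e^{y_*^2}\sum_j\frac{M_j^2+(M_{j+1}+y_*M_j)^2}{j!}\asymp\sum_jc_j^2M_j^2,\qquad c_j^2:=\frac{j+1}{j!}.$$
The implied constants depend only on the interval.

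Thus $\eta^2\asymp\sum_ln^l(c_{n+l}/c_n)^2m_l^2$. The coefficient of $m_l^2$ is at most $l+1$ for $l\ge0$, and at least $e^{-k}/(k+1)$ for $l=-k$. With $\delta=1/4$, we get $N_\delta\le C\eta$ for every function. Also $\eta(g-\Pi g)\le C\,D(g)$ by (3.3). Minimality and (3.4) now give (3.12), which implies (2.1). ∎

### 3.2. Error estimates on the approximate solution

The bound on the dynamics passes to the solution without a short-time restriction.

**Proposition 3.6.** *Let $x$ be a single trajectory and let the kernel be quasi-optimal on $X$. Suppose $f\in H^s(X)$, with $s>1$, has no zero in $X$. Let $\hat x$ solve $\dot{\hat x}=(Q_Jf)(\hat x)$ with $\hat x(0)=x(0)$. Then, for large $J$ and a constant $C$ independent of $J$,*
$$|x(t)-\hat x(t)|\le CJ^{-s}\qquad\text{for }0\le t\le T-CJ^{-s}.$$

*Proof.* Here $d\mu=dy/|f|$, and the best $L^2$ approximation error of an $H^s$ function is $O(J^{-s})$ [4, Theorem 2.3]. So $\|f-Q_Jf\|_{L^2(X)}\le CJ^{-s}$. Apply the inequality $\|q\|_\infty\le C(1+\deg q)\|q\|_{L^2(X)}$ to the differences $Q_{2^{i+1}J}f-Q_{2^iJ}f$ and sum. This gives $\|f-Q_Jf\|_\infty\le CJ^{1-s}$.

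Hence $Q_Jf$ eventually has the sign of $f$ and is bounded away from zero. The times $\int_{x(0)}^y1/f$ and $\int_{x(0)}^y1/Q_Jf$ at which the two solutions reach $y\in X$ therefore differ by at most $CJ^{-s}$. Since $\dot x$ is bounded, the claim follows. ∎

## 4. Occupation kernel approximation with rougher kernels

### 4.1. A necessary condition

For a finite set $Z$, let $\omega_Z(y)=\prod_{z\in Z}(y-z)$. Let $P_Z(y)$ be the distance in $L^2(\rho)$ from $e^{\mathrm iy\xi}$ to $\operatorname{span}\{e^{\mathrm iz\xi}:z\in Z\}$. This is the power function of the kernel $\kappa$.

**Lemma 4.1.** *Suppose (2.1) holds on $I$ in degree $J$. If $|Z|=J$ and $Z\cup\{y_0,y_1\}$ consists of $J+2$ distinct interior points of $I$, then*
$$\frac{P_Z(y_0)}{|\omega_Z(y_0)|}\le4M^2\frac{P_Z(y_1)}{|\omega_Z(y_1)|}.$$

*Proof.* List the points as $y_0,\dots,y_{J+1}$ and fix weights $w_i>0$. Let $f$ be a polynomial that is positive at these points, and follow the solution from each $y_i$ for time $\tau w_i$. As $\tau\to0$, $\mu/\tau$ tends to $\sum w_i\delta_{y_i}$. Both Gram matrices on $\mathbb P_J$ remain invertible in the limit, so (2.1) holds for the limit measure. Adding a constant to $f$ changes neither side, so it holds for every function on these points.

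Put
$$\mathbf K=[\kappa(y_i,y_j)],\qquad d_i=\prod_{j\ne i}(y_i-y_j)^{-1},\qquad u_i=d_i/w_i,\qquad s=\mathbf K^{-1}u.$$
On these points, $\mathbb P_J$ is the hyperplane $d\cdot p=0$. The function $r(y_i)=s_i/w_i$ is therefore $*$-orthogonal to $\mathbb P_J$, and $E_J(r)^2=(u\cdot s)^2/\sum u_id_i$. For this function (2.1) reads
$$\Big(\sum s_i^2u_i/d_i\Big)\Big(\sum u_id_i\Big)\le M^2(u\cdot s)^2.$$

By continuity this holds whenever all $u_id_i\ge0$. Take $u_i=\operatorname{sign}(d_i)(\mathbf K^{-1})_{ii}^{-1/2}$ for $i=0,1$, and $u_i=0$ otherwise. Then $u_0s_0=u_1s_1>0$. With $t_i=u_id_i$, the inequality becomes
$$(1/t_0+1/t_1)(t_0+t_1)\le4M^2,$$
so $t_0/t_1\le4M^2$. Cramer's rule and the Gram determinant formula for distance give
$$\frac{t_0}{t_1}=\frac{P_Z(y_0)\,|\omega_Z(y_1)|}{P_Z(y_1)\,|\omega_Z(y_0)|}.\qquad∎$$

The sufficient condition $a_j^2=O(j)$ of Theorem 3.4 is now seen to be necessary on average.

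**Theorem 4.2.** *If a kernel is quasi-optimal on some interval, then $\rho$ has all moments and $\sum_{j\le n}a_j^2=O(n^2)$.*

*Proof.* Translate so that $0$ is interior to $I$. Fix another interior point $y$ and let $J\ge\max(J_0,2)$. Apply Lemma 4.1 with $Z=\{0,h,\dots,(J-1)h\}$, $y_0=Jh$ and $y_1=y$.

Put $\xi_h=(e^{\mathrm ih\xi}-1)/(\mathrm ih)$. The left side of the lemma equals $\min\|q(\xi_h)\|_{L^2(\rho)}/J!$ over monic $q$ of degree $J$. The right side stays bounded as $h\to0$. Restricting to a compact set of positive $\rho$-measure shows that the minimizers have bounded coefficients. By Fatou's lemma, a limit of them is a monic polynomial of degree $J$ in $L^2(\rho)$. So all moments are finite.

This limit has norm at least $a_1\cdots a_J$. Since $|\xi_h|\le|\xi|$, dominated convergence applies on the right, and we obtain
$$c_J|y|^J\le4M^2\operatorname{dist}_{L^2(\rho)}(e^{\mathrm iy\xi},\mathbb P_{J-1}).\tag{4.1}$$

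Now interpolate $e^{\mathrm iy\xi}$ at the zeros $\xi_1,\dots,\xi_J$ of $h_J$. By the Hermite–Genocchi formula, the error at $\xi=\xi_0$ is
$$c_J(\mathrm iy)^Jh_J(\xi_0)\,\mathbb Ee^{\mathrm iyY},\qquad Y=\sum_{i=0}^J\theta_i\xi_i,$$
where $(\theta_i)$ is uniform on the standard simplex. Let $\bar\xi$ be the mean of $\xi_0,\dots,\xi_J$. Since $\sum_{i\ge1}\xi_i=0$ and $\sum_{i\ge1}\xi_i^2=2\sum_{j<J}a_j^2$,
$$\operatorname{Var}Y=\frac{\sum_{i=0}^J(\xi_i-\bar\xi)^2}{(J+1)(J+2)}\ge\frac{2\sum_{j<J}a_j^2}{(J+1)(J+2)}=:\sigma^2.$$

The density of $Y$ is log-concave, so it is unimodal and at most $1/\sigma$ [6, Lemma 5.5]. Its total variation is thus at most $2/\sigma$, which gives $|\mathbb Ee^{\mathrm iyY}|\le2/(\sigma|y|)$. Substituting into (4.1) yields $\sigma\le8M^2/|y|$. ∎

For log-concave spectral densities, the two conditions coincide.

**Corollary 4.3.** *Consider the following statements.*

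*(i) The kernel is quasi-optimal on every compact interval.*

*(ii) The kernel is quasi-optimal on some interval.*

*(iii) $S(\xi)=O(e^{-c\xi^2})$ as $|\xi|\to\infty$, for some $c>0$.*

*If $S$ is nonincreasing on $(0,\infty)$, then (ii) implies (iii). If $S$ is log-concave, all three are equivalent.*

*Proof.* Assume (ii). Theorem 4.2 and the arithmetic–geometric mean inequality give $a_1^2\cdots a_n^2\le(C_1n)^n$. Every monic $q$ of degree $n+1$ satisfies $\int_{-t}^tq^2\ge2t(t/2)^{2n+2}$, by the norm of the monic Legendre polynomial. Taking $q=a_1\cdots a_n\,\xi h_n$ gives
$$2t(t/2)^{2n+2}S(t)\le(C_1n)^n.$$
At $t=2\sqrt{eC_1n}$ this yields $S(t)=O(e^{-n})$, and (iii) follows by monotonicity.

Now let $S=e^{-V}$ be log-concave, hence nonincreasing on $(0,\infty)$, and assume (iii). If $S$ has compact support, the $a_j$ are bounded. Otherwise convexity gives $\xi V'(\xi)\ge V(\xi)-V(0)\ge c\xi^2-C$. Integration by parts gives $\int\xi V'h_j^2\,d\rho=2j+3$. Hence $a_j^2\le\int\xi^2h_j^2\,d\rho=O(j)$, and Theorem 3.4 gives (i). ∎

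### 4.2. Lower bounds on single trajectories

Lemma 4.1 uses piecewise trajectories. The next result shows that the threshold also appears for a single trajectory of almost constant speed.

**Proposition 4.4.** *Restrict Definition 2.1 to single trajectories of positive polynomial dynamics.*

*(a) If $a_j\asymp j^\theta$ with $\frac12<\theta\le1$, then (2.1) still fails on every interval.*

*(b) For the kernel $e^{-(y-y')^2/(2\lambda^2)}$, any admissible constant satisfies $M\ge\frac12\exp\big(|I|^2/(16\pi\lambda^2)\big)$.*

*Proof.* First let $\mu$ be Lebesgue measure on $[-1,1]$, and suppose (3.1) holds with fixed $A$ and $L_n\to L$. We claim that
$$\liminf_{n\to\infty}\frac{\|y^n-Q_Jy^n\|_\mu}{E_J(y^n)}\ge\tfrac12e^{L/(2\pi)}.\tag{4.2}$$
By Theorem 3.4 and the last step of its proof, we may replace $y^n-Q_Jy^n$ by the monic orthogonal polynomial $q_n$ of the weight $e^{-Ly^2}$.

Szegő's theorem [18, Theorem 12.7.1] states that, for positive continuous $u$,
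$$4^n\min_{q=y^n+\cdots}\int_{-1}^1q^2u\,dy\to\pi G(u),\qquad G(u)=\exp\Big(\frac1\pi\int_0^\pi\log u(\cos t)\,dt\Big).$$
In particular, $4^nE_J(y^n)^2\to\pi$ and $4^n\int q_n^2e^{L/2-Ly^2}dy\to\pi$. Suppose $4^n\int q_n^2\,dy\le\pi\Lambda$ along a subsequence. Then $u=1/\Lambda+e^{L/2-Ly^2}$ satisfies $G(u)\le2$. Keeping the second summand for $t\in[\pi/4,3\pi/4]$ and the first elsewhere gives $G(u)\ge\Lambda^{-1/2}e^{L/(2\pi)}$. This proves (4.2).

For fixed $n$, the trajectory of $f=1+\tau y^n$ across $[-1,1]$ has occupation measure $dy/f$. As $\tau\to0$, its error ratio tends to the ratio in (4.2).

Rescaling an interval of half-length $h$ to $[-1,1]$ multiplies each $a_j$ by $h$. For (a), fix any $L>0$ and take $h=(L/L_n)^{1/2}\asymp n^{1/2-\theta}$, which tends to $0$. Then $ha_j\le A\sqrt n\,(j/n)^\theta$, so (3.1) holds and (4.2) applies with arbitrarily large $L$. For (b), take $h=|I|/2$ and use $L_n\to1/(2\lambda^2)$ from Section 5. ∎

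### 4.3. Divergence over the Hardy space

Failure of (2.1) does not by itself imply divergence. We now prove divergence for the Szegő kernel $\mathsf K=1/(1-yy')$ of the Hardy space, where Liouville operators were studied in [15]. Here $\kappa=\sum_{j\ge0}(j+1)^2(yy')^j$. Let $x$ be a single trajectory with range $X=[\alpha,\beta]\subset(0,1)$, on which $f$ has no zero. Let $\pi_n$ be the monic $*$-orthogonal polynomials, and let $c=(\beta-\alpha)/4$ be the capacity of $X$.

**Lemma 4.5.** *There is $\delta\in(0,\beta-\alpha)$, depending only on $X$, such that $|\pi_n(z)|\le2(ce^{-\delta})^n$ for $|z-\beta|\le\delta$ and large $n$.*

*Proof.* By the Heine and Andréief formulas, $\pi_n(z)=\mathbb E\prod_i(z-y_i)$. Here $(\mathbf y,\mathbf y')\in X^n\times X^n$ has density proportional to $\Delta(\mathbf y)\Delta(\mathbf y')\det[\kappa(y_i,y_j')]$ with respect to $\mu^{\otimes2n}$, and $\Delta$ is the Vandermonde determinant.

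Generalized Vandermonde determinants at positive points have the sign of $\Delta$. By the Cauchy–Binet formula, the unnormalized density is therefore nonnegative and increasing in each Taylor coefficient of $\kappa$. For every $t>1$ we have $1\le(j+1)^2\le C_tt^j$. Comparing with the Cauchy determinants $\det[(1-ty_iy_j')^{-1}]$ and letting $t\downarrow1$ shows that it equals, uniformly,
$$e^{o(n^2)}\,\Delta(\mathbf y)^2\Delta(\mathbf y')^2\prod_{i,j}(1-y_iy_j')^{-1}.$$

For a probability measure $\sigma$ on $X$, put $U^\sigma(z)=-\int\log|z-y|\,d\sigma(y)$ and $\mathcal I(\sigma)=\int U^\sigma d\sigma\ge\log(1/c)$. Under the density proportional to $\Delta^2$, the empirical measure obeys a large deviation principle with speed $n^2$ and rate $\mathcal I-\log(1/c)$ [1]. By Varadhan's lemma, our pair of empirical measures lies, except with probability $e^{-c'n^2}$, in any given neighborhood of the compact set of minimizers of
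$$\mathcal I(\sigma)+\mathcal I(\tau)+\iint\log(1-yy')\,d\sigma(y)\,d\tau(y').$$

For a minimizer, $\sigma$ is the equilibrium measure in the strictly decreasing field $V(y)=\frac12\int\log(1-yy')\,d\tau(y')$. Thus $U^\sigma+V\ge\mathcal I(\sigma)+\int V\,d\sigma$ quasi-everywhere on $X$ [16, Theorem I.1.3]. The inequality extends to $\beta$, since an interval is non-thin at its endpoints [12, Section 3.8]. Hence
$$U^\sigma(\beta)\ge\mathcal I(\sigma)+\int(V-V(\beta))\,d\sigma>\log(1/c).$$

The open sets $\{(\sigma,\tau):U^\sigma(\beta+\delta)>\log(1/c)+\delta\}$ increase as $\delta\downarrow0$ and cover the minimizers. By compactness, one of them contains all minimizers. For $|z-\beta|\le\delta$ we have $|z-y_i|\le\beta+\delta-y_i$, and therefore $|\pi_n(z)|\le(ce^{-\delta})^n+2^ne^{-c'n^2}$. ∎

**Theorem 4.6.** *There is $\gamma>0$, depending only on $X$, with the following property. Unless $f$ agrees on $X$ near $\beta$ with a function analytic at $\beta$,*
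$$\limsup_{J\to\infty}\|f-Q_Jf\|_\mu^{1/J}\ge e^\gamma .$$

*Proof.* Put $\theta=\frac12\log(1/\beta)$ and fix $0<\gamma<\min(\delta,\theta\delta^2/4)$. Suppose $\|f-Q_Jf\|_\mu=O(e^{\gamma J})$. The difference $Q_Jf-Q_{J-1}f$ is a multiple of $\pi_J$, and $\|\pi_J\|_\mu\gtrsim c^J$ because $\pi_J$ is monic. By Lemma 4.5, this difference is $O(e^{(\gamma-\delta)J})$ on $|z-\beta|\le\delta$. So $Q_Jf$ converges uniformly there to a function $F$ analytic at $\beta$.

It remains to identify $F$. The residual of the best $L^2(\mu)$ approximation has vanishing moments up to order $J$. Comparing with it gives $\|f-Q_Jf\|_*\le CJ\beta^J$. Fix $y_0\in(\beta-\delta/2,\beta)$ and let $u(z)=e^{-\theta J(z-y_0)^2}$. Cauchy–Schwarz on the Taylor coefficients of $u$ gives
$$\Big|\int(f-Q_Jf)u\,d\mu\Big|\le\|f-Q_Jf\|_*\max_{|z|=1}|u|\le CJ\beta^{J/2}.$$
The region $|y-y_0|\ge\delta/2$ contributes $O(e^{(\gamma-\theta\delta^2/4)J})$ to the integral. Multiplying by $\sqrt J$ and letting $J\to\infty$ yields $f(y_0)=F(y_0)$. ∎

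## 5. Examples

**Gaussian kernel.** For $\mathsf K=e^{-(y-y')^2/(2\lambda^2)}$, the $h_j$ are generalized Hermite polynomials. Thus $\lambda^2a_j^2$ equals $j$ for even $j$ and $j+2$ for odd $j$, and $L_n=1/(2\lambda^2)+O(1/n)$. The limiting weight in Theorem 3.4 is $\mathsf K(\cdot,y_*)$ itself. As $J_0\to\infty$, the best constant in (2.1) lies between
$$\tfrac12\exp\frac{|I|^2}{16\pi\lambda^2}\qquad\text{and}\qquad\cosh\frac{|I|^2}{4\lambda^2}.$$
A moderate constant therefore requires a kernel width that is not much smaller than the range of the data.

**Exponential power spectra.** For $S\propto e^{-|\xi|^p}$, Corollary 4.3 gives quasi-optimality exactly when $p\ge2$. Here $a_j\asymp j^{1/p}$ [7], so for $p>2$ the surrogate is asymptotically the best approximation. The same holds for every band-limited kernel. For $1\le p<2$, the failure already occurs on single trajectories. The case $p=1$ is the inverse quadratic kernel.

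**Matérn and inverse multiquadric kernels.** Their spectral densities are decreasing, with algebraic and exponential decay respectively. No such kernel that is smooth enough for the method is quasi-optimal on any interval.

**Szegő kernel.** The $C^\infty$ dynamics $f(y)=1+e^{-1/(\beta-y)}$, with $f(\beta)=1$, has surrogates whose error grows exponentially along a subsequence.

## 6. Conclusions

For scalar ODEs, the occupation kernel method is quasi-optimal if $a_j^2=O(j)$, and only if this bound holds on average. For log-concave spectral densities both conditions amount to Gaussian decay. Near-best accuracy then holds uniformly over trajectories in a bounded interval, including those that linger near an equilibrium.

Kernels with irregular recurrence coefficients that satisfy only the averaged bound remain undecided. For Matérn kernels, our counterexamples use piecewise trajectories. The results do not cover systems of ODEs, noise or rounding error. The last two matter in practice, because the Gram matrices are often poorly conditioned [13].

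## Appendix A. Proof of Lemma 3.1

Expanding the exponential in the definition of $v_j$ gives
$$\phi_j(z)=\sum_{k\ge0}g_{j,k}\frac{j!}{(j+k)!}z^k,\qquad g_{j,k}=\frac{\mathrm i^k}{a_1\cdots a_j}\int h_j\,\xi^{j+k}\,d\rho .$$
The integral is a sum over nearest-neighbor paths on $\{0,1,\dots\}$ from $0$ to $j$ of length $j+k$, where the edge $\{i-1,i\}$ has weight $a_i$. Splitting each path at its last visits to $0,\dots,j-1$ gives the formal identities
$$g_j(w):=\sum_kg_{j,k}w^k=\prod_{i=0}^j\Lambda_i(w),\qquad\Lambda_i=\frac1{1+a_{i+1}^2w^2\Lambda_{i+1}}.$$
In particular $g_{n,2}=-\sum_{i\le n+1}a_i^2$, which is the formula for $L_n$.

*Truncation.* Let $j\ge n$. There are at most $2^{j+k}$ paths, each edge has weight at most $2A(j+k)/\sqrt n$, and $(j+k)!/j!\ge((j+k)/e)^k$. So the coefficient of $z^k$ in $\phi_j$ has modulus at most $2^j(4eA/\sqrt n)^k$. Take $96eA\epsilon\le1$ and $|z|\le3\epsilon\sqrt n$. The $k$-th term is then at most $2^j8^{-k}$, and $|\phi_j|\le2^{j+1}$.

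Let a tilde denote the result of setting $a_i=0$ for $i>3n$. For $n\le j\le2n$, this changes no coefficient with $k\le2n$ and increases none in modulus. Hence
$$|\phi_j-\tilde\phi_j|\le4\cdot16^{-n}.\tag{A.1}$$
Since $\tilde a_i\le4A\sqrt n$, downward induction on $i$ gives
$$|\tilde\Lambda_i(w)|\le2,\qquad|\log\tilde\Lambda_i(w)|\le|w/w_0|^2\qquad\text{for }|w|\le w_0:=\frac1{8A\sqrt n}.\tag{A.2}$$

*Proof of (a).* For $n\le j\le2n$, termwise integration gives
$$\tilde\phi_j(z)=\frac{j!}{2\pi n^j}\int_{-\pi}^\pi e^{n\Phi(t)}\prod_{i=n+1}^j\Big(e^{-\mathrm it}\tilde\Lambda_i(ze^{-\mathrm it}/n)\Big)\,dt,$$
where
$$\Phi(t)=e^{\mathrm it}-\mathrm it+\tfrac1n\log\tilde g_n(ze^{-\mathrm it}/n).$$
By (A.2), the last term is analytic and $O(A^2\epsilon^2)$ on $|\operatorname{Im}t|\le1$. For small $A\epsilon$, Rouché's theorem gives a critical point $t_*=O(A^2\epsilon^2)$ of $\Phi$. For real $|u|\le\pi$,
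$$\Phi(t_*+u)-\Phi(t_*)=e^{\mathrm iu}-1-\mathrm iu+O(A^2\epsilon^2u^2),$$
and the real part of this is at most $-u^2/10$.

The integrand is periodic, so we may shift the contour to $t_*+[-\pi,\pi]$. By Laplace's method, both $|\int e^{n\Phi}|$ and $\int|e^{n\Phi}|$ are then comparable to $n^{-1/2}|e^{n\Phi(t_*)}|$, uniformly in $z$. Since $\Phi(t_*)=1+O(A^2\epsilon^2)$, Stirling's formula gives $|\tilde\phi_n|\ge(2/3)^n$ for small $A\epsilon$ and large $n$. Each factor of the product has modulus at most $4$, and $j!/(n!\,n^{j-n})\le2^{j-n}$. Thus $|\tilde\phi_j|\le C8^{j-n}|\tilde\phi_n|$.

By (A.1), it follows that $|\phi_n|\ge2^{-n}$ and $|\phi_j|\le C8^{j-n}|\phi_n|$ for $n\le j\le2n$. For $j>2n$ the same bound follows from $|\phi_j|\le2^{j+1}$. Finally $c_j/c_n\le(2A/\sqrt n)^{j-n}$, so
$$|v_j/v_n|\le C(48A\epsilon)^{j-n}\le C2^{n-j}.$$

*Proof of (b).* Define
$$\sum_i\beta_iw^i=\frac1{(k-1)!}\int_0^1t^{n-k}(1-t)^{k-1}\frac{\tilde g_n(tw)}{\tilde g_n(w)}\,dt,\qquad U_k=\sum_{i<k}\beta_iv_n^{(k-i)}.$$
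The beta integral gives
$$\sum_{i+l=q}\beta_ig_{n,l}=g_{n,q}\frac{(n+q-k)!}{(n+q)!}\qquad(q<k).$$
This says that $z^{-k}v_n-U_k=O(z^n)$. By (a), $\Psi_k=z^{-k}-U_k/v_n$ is analytic on $|z|\le3\epsilon\sqrt n$.

For $|w|\le w_0/4$, (A.2) and Cauchy's estimate give $|\partial_t\log\tilde g_n(tw)|\le n/2$. Hence $|\tilde g_n(tw)/\tilde g_n(w)|\le e^{n(1-t)/2}$. Also $t^{n-k}\le e^ke^{-n(1-t)}$. The generating function is therefore bounded by $(2e/n)^k$ on this disc, and
$$|\beta_i|\le(2e/n)^k(32A\sqrt n)^i.\tag{A.3}$$
Together with (3.11), which uses only the recurrence and (3.1), this bounds $\int U_kg\,d\mu$ as required.

Let $r=\epsilon\sqrt n$. By (a), $\chi_n$ is bounded on $|w|\le2\epsilon$, so $|v_n'/v_n|\le C\sqrt n$ on $r/2\le|z|\le3r/2$. For $|z|=r$ and $1\le q\le n$, Cauchy's estimate on the disc of radius $qr/(2n)$ about $z$ gives
$$|v_n^{(q)}(z)|\le(C\sqrt n)^q|v_n(z)|.$$
With (A.3), this yields $|\Psi_k|\le(B/\sqrt n)^k$ on $|z|=r$. The maximum principle completes the proof. ∎
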